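# PSPACE-hardness of improving on the square-root error in network revenue management with stationary demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

The piecewise-linear approximation for network revenue management (RM), which coincides with the Lagrangian relaxation, can be computed in polynomial time. On a single-hub network with fares between 1 and 2, its relative error is $O(B^{-1/2})$, where $B$ is the smallest capacity. We show that unless P = PSPACE no polynomial-time method has a better worst-case exponent, even when the requests are independent and identically distributed. For every fixed $\delta>0$, it is PSPACE-hard to approximate the optimal expected revenue of such a network within relative error $B^{-1/2-\delta}$. The network and the request probabilities are part of the input, but $B^\delta$ legs and products suffice. The same barrier applies to all policies and all Bellman-feasible value function approximations of polynomial size, unless PSPACE collapses to the second level of the polynomial hierarchy. The main step shows that a network with stationary demand can keep time: its sales totals record what happened in prescribed parts of the horizon, and its bid prices impose deadlines on decisions.

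**Key words.** network revenue management, approximate dynamic programming, Lagrangian relaxation, stationary demand, computational complexity.

A firm practicing network revenue management accepts or rejects requests for products, each of which needs capacity on several resources. The dynamic program for this problem has one state variable per resource, so it is replaced in practice by a tractable approximation.

Kunnumkal and Talluri [12] showed that a particularly strong approximation is tractable. The best upper bound from a separable value function equals the Lagrangian bound of Topaloglu [21] and can be found in polynomial time. This raises the question of how much further tractable methods can go. The usual guarantee for the bound is a relative error of order $B^{-1/2}$ when all capacities are at least $B$, and the deterministic linear program already has this guarantee. One would hope that more multipliers, non-separable basis functions or simulation could improve the exponent.

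The hope is strongest under stationary demand. There, if the network and the request probabilities are fixed while the horizon and the capacities grow, simple policies lose only a bounded amount of revenue [5, 22]. Stationarity also removes the usual tool for proving that a stochastic dynamic program is hard, which is to schedule requests so that decisions and observations alternate in a chosen order.

In this paper we show that the exponent $1/2$ cannot be improved uniformly over networks unless P = PSPACE. This holds with stationary demand, one hub, at most two legs per product, and fares between 1 and 2. The result concerns the worst case and the exponent. It leaves room for better constants, and for better bounds on particular networks.

The reduction has three further consequences, each under a standard complexity assumption: (i) no polynomial-time policy has a better exponent, (ii) unlimited offline computation does not help if its output must be a policy or a Bellman-feasible value function of polynomial size, and (iii) a polynomial-time method can improve on $B^{-1/2}$ by at most a polylogarithmic factor.

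We review earlier work in §1 and set up the model in §2. In §3 we state and prove the main result, starting with an informal account of the construction. We derive the consequences in §4 and conclude in §5. The appendix has the remaining proofs.

## 1 Relevant literature

Square-root guarantees for the deterministic relaxation go back to Gallego and van Ryzin [10]. Adelman [1] tightens this relaxation with affine value functions, and Farias and Van Roy [8] with separable concave ones. Kunnumkal and Talluri [12] and Vossen and Zhang [23] give compact formulations of the separable bound. Laumer and Barz [13] and Adelman, Barz and Olivares-Nadal [2] pursue non-separable approximations.

A second line of work fixes a stationary instance and scales it up. Reiman and Wang [17] obtain a loss of smaller order than the square root of the horizon. Arlotto and Gurvich [4] obtain bounded loss for one resource, and Bumpensanti and Wang [5] and Vera and Banerjee [22] do so for networks. Li, Wang and Zhang [14] treat multinomial logit choice. The constants in these results depend on the instance, including its request probabilities. Our instances contain products whose expected demand is roughly the square root of the horizon, so there is no conflict.

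Papadimitriou, Pollner, Saberi and Wajc [16] prove that online stochastic matching with time-varying arrivals is PSPACE-hard to approximate within some constant. Teng and Yang [20] prove APX-hardness for matching with known i.i.d. arrivals. In both problems the resources are single units. Hardness that comes from indivisible units concerns a relative error of order $1/B$ once the capacities are padded to $B$. To reach $B^{-1/2-\delta}$, a reduction has to survive when the firm can split its decisions almost continuously.

We borrow several ideas. The game in §3.2 is a fractional form of the interactive proof for PSPACE of Lund, Fortnow, Karloff and Nisan [15] and Shamir [18], in the version of Shen [19]. The use of such proofs to show that stochastic optimization is hard to approximate appears in Condon, Feigenbaum, Lund and Shor [6]. Storing truth values as leftover capacity follows [16]. That bid prices form martingales is the theme of Akan and Ata [3]. Our main contribution is the mechanism that makes a stationary network play a game with many ordered rounds.

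## 2 Network revenue management

### 2.1 Notation

There are $m$ legs, indexed by $i$, and $n$ products, indexed by $j$. The periods are $t=1,\dots,\tau$. We write $i\in j$ if product $j$ uses one unit of leg $i$. Leg $i$ has integer capacity $r_i$, and $B=\min_i r_i\ge1$. Product $j$ has fare $f_j$. We let $[x]^+=\max\{x,0\}$.

A *stationary hub instance* has the following properties.

1. Each leg is inbound or outbound. A product uses either one leg, or one leg of each kind.
2. All fares lie in $[1,2]$.
3. Each period has at most one request, independently of the other periods. The request is for product $j$ with probability $p_j$, which does not depend on $t$.

Polynomial time means polynomial in $m$, $n$, $\tau$, $\sum_i r_i$ and the bit length of the fares and probabilities. This is the sense in which the bound of [12] is tractable.

### 2.2 Dynamic program

Let $\boldsymbol e^j$ be the incidence vector of product $j$. With $V_{\tau+1}=0$, the value functions satisfy

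$$V_t(\boldsymbol x)=V_{t+1}(\boldsymbol x)+\sum_{j:\,\boldsymbol e^j\le \boldsymbol x}p_j\big[f_j+V_{t+1}(\boldsymbol x-\boldsymbol e^j)-V_{t+1}(\boldsymbol x)\big]^+ \tag{1}$$

for integer vectors $\boldsymbol 0\le\boldsymbol x\le\boldsymbol r$. The optimal expected revenue is $V^*=V_1(\boldsymbol r)$. We call $\hat V$ *Bellman-feasible* if $\hat V_{\tau+1}=0$ and $\hat V$ satisfies (1) with $\ge$ in place of equality. Every such function gives an upper bound $\hat V_1(\boldsymbol r)\ge V^*$.

### 2.3 Piecewise-linear approximation

Let $V^{PL}$ be the smallest bound given by a Bellman-feasible function of the form $\sum_i v_{it}(x_i)$. By [12], it equals the Lagrangian bound and is computable in polynomial time. The following guarantee is standard, and we include it for comparison.

**Proposition 1.** *Every stationary hub instance satisfies $(1-3/\sqrt B)\,V^{PL}\le V^*\le V^{PL}$.*

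*Proof.* Appendix. □

## 3 Hardness of improving on the square-root error

**Theorem 1.** *Fix $\delta\in(0,1/2)$. It is PSPACE-hard to compute, for a stationary hub instance, a number $V$ with*

$$|V-V^*|\le B^{-1/2-\delta}\,V^*.$$

*This remains true for instances with at most $B^\delta$ legs and products, with $r_i\le\tau\le B^{1+\delta}$ for all $i$, and with $\tau p_j\ge B^{1/2-\delta}$ for all $j$.*

We reduce from the PSPACE-complete problem of deciding whether a quantified 3-CNF formula $\Phi$ is true. Let $|\Phi|\ge2$ be its length.

**Proposition 2.** *There is a constant $c$ with the following property. Let $Z$ be a power of $2$ and $\tau$ a power of $2^{30}$, with $Z\ge|\Phi|^c$ and $Z^c\le\tau\le2^Z$. In time polynomial in $\tau$ one can construct a stationary hub instance with horizon $\tau$, and a number $Q^*$, such that*

*(i) there are at most $Z^c$ legs and products, all capacities lie in $[\tau/Z^c,\tau]$, and $\tau p_j\ge\sqrt\tau/Z^c$ for all $j$;*

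*(ii) $V^*\ge Q^*+\sqrt\tau/Z^c$ if $\Phi$ is true, and $V^*\le Q^*-\sqrt\tau/Z^c$ if $\Phi$ is false.*

### 3.1 Intuition behind Proposition 2

This subsection is informal and is not used in the proof. We start from a game in which a player alternately fixes real variables and observes coin tosses. To embed it in a network, we need coins that are tossed at prescribed times, and we need to stop the firm from revising a variable after a prescribed time.

One product is requested with probability $1/2$. Its centered and scaled demand is close to a Brownian motion $W_x$, where $x=t/\tau$. We arrange that the net value of selling certain other products is a chosen function of the final value $W_1$. If this function is $1-x_0-(W_1-a)^2-b^2$, then the expected net value at time $x$ is

$$x-x_0-(W_x-a)^2-b^2 .$$

So the firm sells the product exactly when $(a,b)$ lies in the disk with center $(W_x,0)$ and squared radius $x-x_0$.

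Now take one such product for each point $(a,b)$ of a fine grid, and weight its sales by $a$. The first moment of the disk is $\pi[x-x_0]^+W_x$, so the weighted total of sales is proportional to $\int[x-x_0]^+W_x\,dx$. A third difference in $x_0$ turns this into a quantity that depends only on the increments of $W$ in a short time slot. Its sign is a coin tossed during that slot. The sign also decides which of two legs ends with spare capacity, so it affects revenue.

The same coins give deadlines. Put two equally frequent products on one leg, and let a coin decide which of them is profitable. Before the toss, the firm can change its total sales of the two at little cost. After the toss, it wants every request for one and no request for the other. From then on the leg drains at a fixed rate, and its final leftover is locked.

### 3.2 A covering game

A *covering game* has rounds $s=1,\dots,R$ and finitely many variables $v$, each assigned to a round. In round $s$ the player gives values $y_v\ge0$ to the variables of that round, and then a coin $\omega_s\in\{-1,1\}$ is tossed.

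There is also a list of *checks*. Check $k$ has a set $S_k$ of variables, a positive integer $\theta_k$, and a *guard*, which prescribes values for some of the coins. The check is *live* if $\omega$ agrees with its guard. We require that, for every $\omega$, the live checks have disjoint sets $S_k$. The loss is

$$\Lambda(y,\omega)=\frac12\sum_v y_v+\sum_{k\text{ live}}\Big[\theta_k-\sum_{v\in S_k}y_v\Big]^+ .$$

We call the bracket the *shortfall* of check $k$. A *play* is a random pair $(y,\omega)$ in which each $\omega_s$ is a fair sign, independent of the vector formed by the earlier coins and the variables of rounds $1,\dots,s$.

**Lemma 1.** *From $\Phi$ one can construct in polynomial time a covering game and a number $\Lambda_0$ with the following properties.*

*(i) If $\Phi$ is true, the player can choose each $y_v\in\{0,1\}$ as a function of the earlier coins so that, for every $\omega$, we have $\frac12\sum_vy_v=\Lambda_0$ and no live check has a shortfall.*

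*(ii) If $\Phi$ is false, every play has $\mathbb E\Lambda\ge\Lambda_0+1/4$.*

*Proof.* Appendix. □

### 3.3 The core network

We first work in a *core model* with nonnegative fares and two kinds of products. *Timed* products are requested with stationary probabilities, as in §2.1. *Closing* products can be sold after period $\tau$, in any integer quantities that fit. In §3.7 we convert the core model into a stationary hub instance.

**Parameters.** By taking $c$ large, we may assume that $Z$ exceeds any required absolute constant, as well as $16R$, the number of variables and $\sum_k\theta_k$. Put

$$u=\frac{\sqrt\tau}{Z^{c_1}},\quad U=Z^9u,\quad \eta=Z^{-8},\quad\gamma=Z^{-26},\quad\sigma=\tau^{1/3},$$

$$G=16Z^2,\quad K=\frac{2Z^2}{\gamma},\quad D=\frac{Z\sqrt\tau}{K},\quad \bar f=2GK .$$

One unit of a game variable will correspond to $u$ units of capacity, and one unit of loss to revenue $\gamma u$.

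The notation $O(\cdot)$ hides absolute constants. The notation $O^*(\cdot)$ hides a power of $Z$ whose exponent depends on neither $c_1$ nor $c$. We choose the integer $c_1$ large enough to dominate all such exponents, and then choose $c$ much larger than $c_1$. In particular, all capacities below are integers, and terms $O^*(u^2/\sqrt\tau)$ and $O^*(\sigma)$ are at most $\gamma u/(Z\bar f)$.

Let $\xi_t=1$ if the request in period $t$ is for the main product defined below, and $\xi_t=-1$ otherwise. These are independent fair signs. Put $W_t=(\xi_1+\dots+\xi_t)/\sqrt\tau$.

An event is *rare* if its probability is at most $\tau^{-10}$. We use two tail bounds. First, $\max_t|W_t|>Z/2$ has probability at most $2e^{-Z^2/8}$, which is rare because $\tau\le2^Z$. Second, consider adapted indicators whose conditional probabilities sum to at most $\tau^{3/5}$. By Freedman's inequality [9], their sum is within $\sigma$ of the sum of the conditional probabilities, except with probability $\exp(-\Omega(\tau^{1/15}))$.

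**Slots and signs.** Give each round, in order, three consecutive slots of $3\tau/Z$ periods: a *writing slot*, a *lock slot* and a *toss slot*. Let $d$ index the $2R$ lock and toss slots, with slot $d$ consisting of the periods $x_d<t/\tau\le x_d+3/Z$. Define

$$\Psi_d(x)=\frac12\sum_{l=0}^3(-1)^l\binom3l\big([x-x_d-l/Z]^+\big)^2,\qquad Y_d=\frac1{\sqrt\tau}\sum_t\Psi_d(t/\tau)\,\xi_t .$$

The function $\Psi_d$ vanishes outside the slot, because the third difference of a quadratic is zero. It is at least $1/(2Z^2)$ on the middle third of the slot.

Let $\epsilon_d$ be the sign of $Y_d$, or the first $\xi_t$ of the slot if $Y_d=0$. This is an odd function of the $\xi_t$ in the slot, so it is a fair sign independent of everything before the slot. The coin $\omega_s$ is the sign of the toss slot of round $s$.

Let $\mathcal N$ be the set of triples $(l,a,b)$ with $l\in\{0,1,2,3\}$ and with $a,b$ multiples of $\eta$ satisfying $0<|a|\le Z$ and $|b|\le1$. For such a triple put

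$$\alpha_{lab}=(-1)^l\binom3l\eta^2a,\qquad M^{dlab}_t=\frac t\tau-x_d-\frac lZ-(W_t-a)^2-b^2 .$$

Each $M^{dlab}$ is a martingale. Let $\bar U=U\sum_{\mathcal N}|\alpha_{lab}|=\Theta(Z^{11}u)$. By symmetry in $a$, the positive and the negative weights each make up half of this sum.

We write a product as the pair (inbound leg, outbound leg). The network has three parts.

**Main product and ladder.** Legs $I_0$ and $O_0$ have capacity $(\tau+Z\sqrt\tau)/2$. The *main product* $(I_0,O_0)$ is timed, with probability $1/2$ and fare $\bar f$. There are inbound legs $E_0,\dots,E_K$ and outbound legs $F_1,\dots,F_K$, each of capacity $D$. The *ladder products* are the following closing products.

| Product | Range | Fare |
|---|---|---|
| $(E_h,O_0)$ | $0\le h<K$ | $G(K-h)$ |
| $(I_0,F_h)$ | $1\le h\le K$ | $G(K+1-h)$ |
| $(E_h,F_h)$ | $1\le h\le K$ | $G$ |

We associate with $E_h$ the grid point $w_h=Z-2Zh/K$.

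**Recorders.** For each $d$ and each $e\in\{-1,1\}$ there is an inbound leg $A_d^e$ of capacity $2\bar U$ and an outbound leg $C_d^e$ of capacity $3\bar U/2$. The *balancing product* $(A_d^e,C_d^e)$ is closing, with fare $2\gamma$.

For each $d$, $e$ and $(l,a,b)\in\mathcal N$ there is a timed *recorder* $j=(A_d^e,P_j)$, with probability $U|\alpha_{lab}|/\tau$ and fare $G/2$. Here $P_j$ is an outbound leg of capacity $2\bar U$ that belongs to this recorder. Write $M_{jt}=M_t^{dlab}$, and let $\varsigma_j$ be the sign of $e\alpha_{lab}$. Put

$$\hat M_j(w)=1-x_d-l/Z-(w-a)^2-b^2,$$

so that $M_{j\tau}=\hat M_j(W_\tau)$. For $0\le h\le K$, the *outlet* $(E_h,P_j)$ is a closing product with fare $G/2-\varsigma_j\hat M_j(w_h)$. This fare lies in $[0,G]$.

**Variables and checks.** For a variable $v$, let $d(v)$ be the lock slot of its round and $t_v$ the last period of that slot. Put $\bar n_v=Zu(\tau-t_v)/\tau$. There is an inbound leg $v$ of capacity $4u+\bar n_v+\sigma$. For $e\in\{-1,1\}$, the *lock product* $j(v,e)=(v,C_{d(v)}^{-e})$ is timed, with probability $Zu/\tau$ and fare $3\gamma/2$.

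For a check $k$ there is an outbound leg $k$ of capacity $\theta_ku$. Its *check products* are closing, with fare $\gamma$. There is one product $(v,k)$ for each $v\in S_k$. There is also one product $(A_d^{-e},k)$ for each requirement $\omega_s=e$ of the guard, where $d$ is the toss slot of round $s$.

The core network has $O^*(1)$ legs and products, and its largest fare is $\bar f$. All legs other than $I_0$ and $O_0$ have capacity at most $\sqrt\tau$. The timed products other than the main product have total probability at most $\tau^{-1/2}$.

### 3.4 Recording the signs

The *reference rule* accepts a request for recorder $j$ in period $t$ if $\varsigma_j=1$ and $M_{j,t-1}>0$, or if $\varsigma_j=-1$ and $M_{j,t-1}\le0$. Let $N_j^\circ$ be the number of requests that it accepts, ignoring capacity.

**Lemma 2.** *(i) Outside a rare event, for all $d$ and $e$,*

$$\sum_{\text{recorders }j\text{ on }A_d^e}N_j^\circ=\bar U/2-e\pi UY_d+O(Z^2u).$$

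*(ii) For $x\ge0$ we have $\mathbb P(|Y_d|\le x)\le2Z^{5/2}x+\sqrt{Z/\tau}$.*

*Proof.* (i) Let $|w|\le Z/2$ and $\rho\le1$. The integral of $a$ over the disk $(w-a)^2+b^2<\rho$ is $\pi w[\rho]^+$. Tile the plane by squares of side $\eta$ centered at the grid points. The midpoint rule is exact on the squares inside the disk, and $O(1/\eta)$ squares meet its boundary. Hence

$$\eta^2\sum_{a,b}a\,\mathbb 1_{[(w-a)^2+b^2<\rho]}=\pi w[\rho]^++O(Z\eta).$$

Suppose that $\max_t|W_t|\le Z/2$. Take $w=W_t$ and $\rho=t/\tau-x_d-l/Z$, and sum over $l$ with weights $(-1)^l\binom3l$. This gives

$$\sum_{\mathcal N}\alpha_{lab}\mathbb 1_{[M_t^{dlab}>0]}=\pi\Psi_d'(t/\tau)W_t+O(Z\eta).$$

Since $\Psi_d(0)=\Psi_d(1)=0$, summation by parts gives

$$Y_d=-\sum_{t=1}^\tau\big[\Psi_d(t/\tau)-\Psi_d((t-1)/\tau)\big]W_{t-1}.$$

The derivative $\Psi_d'$ is 2-Lipschitz. The last two displays therefore imply

$$\frac1\tau\sum_{t=1}^\tau\sum_{\mathcal N}\alpha_{lab}\mathbb 1_{[M_{t-1}^{dlab}>0]}=-\pi Y_d+O(Z^{-7}). \tag{2}$$

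Given the past, the reference rule accepts a recorder on $A_d^e$ in period $t$ with probability

$$\frac{\bar U}{2\tau}+\frac{eU}\tau\sum_{\mathcal N}\alpha_{lab}\mathbb 1_{[M_{t-1}^{dlab}>0]} .$$

Outside a rare event, the number of acceptances is within $\sigma$ of the sum of these probabilities. Now apply (2) and $UZ^{-7}=Z^2u$.

(ii) We use the Littlewood–Offord inequality of Erdős [7]. If a weighted sum of independent fair signs has $N$ weights of absolute value at least $w$, then it lies in any given open interval of length $2w$ with probability at most $N^{-1/2}$. Here $N=\tau/Z$ and $w=1/(2Z^2\sqrt\tau)$. The interval $[-x,x]$ is covered by $\lfloor x/w\rfloor+1$ such intervals. □

### 3.5 Upper bound when the formula is false

We use Lagrange multipliers $\mu$ that depend on the whole sequence of requests. Let $\kappa\in\{0,\dots,K-1\}$ index the interval $[w_{\kappa+1},w_\kappa]$ nearest to $W_\tau$, with ties going to the smaller index. On the ladder, put

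$$\mu(O_0)=G(K-\kappa),\qquad\mu(I_0)=G(K-\kappa-1),\qquad\mu(F_h)=G[\kappa+2-h]^+,$$

$$\mu(E_h)=G[\kappa-h]^+\ \text{ for }h\le\kappa+1,\qquad\mu(E_h)=G\ \text{ for }h\ge\kappa+2 .$$

Thus $\mu(E_\kappa)=\mu(E_{\kappa+1})=0$, and every other $E_h$ has multiplier at least $G$. Let $\mu(P_j)$ be the larger of the fares of $(E_\kappa,P_j)$ and $(E_{\kappa+1},P_j)$. Put

$$\mu(A_d^e)=2\gamma\,\mathbb 1_{[\epsilon_d\ne e]},\qquad\mu(C_d^e)=2\gamma\,\mathbb 1_{[\epsilon_d=e]}.$$

The variable and check legs have multiplier zero.

Let $\phi_j=f_j-\sum_{i\in j}\mu(i)$ be the *reduced fare*. Direct substitution gives the following facts.

1. The main product, which we index by $0$, has $\phi_0>0$.
2. Ladder products have $\phi_j\le0$. Equality holds for $(E_h,O_0)$ with $h\le\kappa$, for $(I_0,F_h)$ with $h\le\kappa+1$, and for $(E_h,F_h)$ with $h\ge\kappa+1$.
3. Outlets have $\phi_j\le0$, with equality for the outlet that defines $\mu(P_j)$. Balancing products have $\phi_j=0$.
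4. The lock product $j(v,e)$ has reduced fare $\gamma(\frac12+e\,\epsilon_{d(v)})$.
5. If $|W_\tau|\le Z$, a recorder has $\phi_j=\varsigma_jM_{j\tau}+O(\gamma)$. This is because $w_\kappa$ and $w_{\kappa+1}$ are within $\gamma/Z$ of $W_\tau$, and $\hat M_j$ is $4Z$-Lipschitz on $[-Z,Z]$.

Suppose a policy sells $N_j$ units of product $j$ and finally leaves $\rho_i$ units of leg $i$. Its revenue is

$$\sum_i\mu(i)r_i+\sum_j\phi_jN_j-\sum_i\mu(i)\rho_i. \tag{3}$$

Let $N_0^\circ$ be the number of requests for the main product. For each variable put

$$\beta_{vt}=\mathbb E[\epsilon_{d(v)}\mid\xi_1,\dots,\xi_t],\qquad q_v=\frac{Zu}\tau\sum_{t\le t_v}\mathbb E\big[\,|\beta_{vt}|\ \big|\ \xi_t=-1\big].$$

Our benchmark is

$$Q=\mathbb E\Big[\sum_i\mu(i)r_i+\phi_0N_0^\circ+\sum_{\text{recorders}}\phi_jN_j^\circ\Big]+\gamma\sum_v\Big(2u+\frac32\bar n_v+q_v\Big)+\gamma u\Big(\sum_k\theta_k-\Lambda_0\Big). \tag{4}$$

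**Lemma 3.** *If $\Phi$ is false, every core policy, randomized or not, has expected revenue at most $Q-\gamma u/4+O(\gamma u/Z)$.*

*Proof.* In (3), drop the last sum and the ladder, outlet and balancing terms, all of which contribute nonpositively. Replace $N_0$ by $N_0^\circ$. It remains to bound the recorder terms and the sum $\Gamma$ of the lock and check terms.

*Recorders.* Fix a recorder $j$. Let $\Delta_t\in\{-1,0,1\}$ be the policy's sales of $j$ in period $t$ minus those of the reference rule. By the definition of that rule,

$$\varsigma_jM_{j,t-1}\Delta_t=-|M_{j,t-1}|\,|\Delta_t|.$$

The martingale property gives $\mathbb E[M_{j\tau}\Delta_t]=\mathbb E[M_{jt}\Delta_t]$. Outside a rare event, fact 5 applies and

$$|M_{jt}-M_{j,t-1}|=2|W_{t-1}-a|/\sqrt\tau\le\gamma.$$

On the rare event, $\phi_j$ and $M_{jt}$ are $O(\tau)$. So for an absolute constant $C$,

$$\mathbb E[\phi_j\Delta_t]\le\mathbb E\big[|\Delta_t|(C\gamma-|M_{j,t-1}|)\big]+O(\tau^{-9})\le C\gamma\,p_j\,\mathbb P(|M_{j,t-1}|\le C\gamma)+O(\tau^{-9}).$$

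The event $|M_{j,t-1}|\le C\gamma$ confines $W_{t-1}$ to two intervals of length $O(\sqrt\gamma)$. Its probability is therefore $O\big((1+\sqrt{\gamma\tau})/\sqrt t\big)$, and the sum of these probabilities over $t$ is $O(\tau\sqrt\gamma)$. The recorders have total expected demand $4R\bar U=O(Z^{12}u)$. Hence

$$\sum_{\text{recorders}}\mathbb E[\phi_j(N_j-N_j^\circ)]\le O(Z^{12}u\gamma^{3/2})=O(\gamma u/Z). \tag{5}$$

*Locks and checks.* Let $N_v^+$ and $N_v^-$ be the sales of $j(v,1)$ and $j(v,-1)$ through period $t_v$. Define

$$\hat y_v=4-(N_v^++N_v^-)/u,\qquad y_v=[\hat y_v]^+ .$$

These values are fixed before the toss slot of the round begins, so $(y,\omega)$ is a play. Let $n_v$ be the number of requests for $j(v,\epsilon_{d(v)})$ after period $t_v$. It is binomial with mean $\bar n_v$.

Call a check *deficient* if it is live and has positive shortfall at $y$. Put $\nu_k=0$ if $k$ is deficient and $\nu_k=1$ otherwise. Put $\nu_v=1$ if $\hat y_v<0$ or $v$ belongs to a deficient check, and $\nu_v=0$ otherwise. We apply the multipliers $\gamma\nu$ to the capacity constraints of the variable and check legs.

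Every check product now has nonpositive reduced fare. This is clear if $\nu_k=1$. If $k$ is deficient, each of its variables has $\nu_v=1$, and each of its legs $A_d^{-e}$ has multiplier $2\gamma$ because the guard holds. Of the two lock products of $v$, one has reduced fare $\gamma(\frac32-\nu_v)>0$ and the other has a negative reduced fare. Thus, on every sample path,

$$\frac\Gamma\gamma\le\sum_k\nu_k\theta_ku+\sum_v\Big[\nu_v(4u+\bar n_v+\sigma)+\big(\tfrac12-\nu_v\big)(4u-u\hat y_v)+\epsilon_{d(v)}(N_v^+-N_v^-)+\big(\tfrac32-\nu_v\big)n_v\Big].$$

The bracket equals

$$2u+\big(\nu_v-\tfrac12\big)u\hat y_v+\epsilon_{d(v)}(N_v^+-N_v^-)+\tfrac32n_v+\nu_v(\bar n_v-n_v+\sigma).$$

We have $(\nu_v-\frac12)\hat y_v\le(\nu_v-\frac12)y_v$, because $\nu_v=1$ whenever $\hat y_v<0$. Since the live checks are disjoint,

$$\sum_k\nu_k\theta_k+\sum_v\big(\nu_v-\tfrac12\big)y_v=\sum_k\theta_k-\Lambda(y,\omega).$$

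Next, a sale of $j(v,e)$ in period $t\le t_v$ contributes $e\beta_{vt}$, in conditional expectation, to $\epsilon_{d(v)}(N_v^+-N_v^-)$. A request for either lock product implies $\xi_t=-1$. Therefore

$$\mathbb E[\epsilon_{d(v)}(N_v^+-N_v^-)]\le q_v. \tag{6}$$

Equality holds for any rule that accepts $j(v,e)$ when $e\beta_{vt}>0$ and rejects it when $e\beta_{vt}<0$. Finally, $\mathbb E|n_v-\bar n_v|\le\sqrt{Zu}\le\sigma$. Together these bounds give

$$\mathbb E\Gamma\le\gamma\sum_v\Big(2u+\frac32\bar n_v+q_v\Big)+\gamma u\Big(\sum_k\theta_k-\mathbb E\Lambda\Big)+2\gamma Z\sigma .$$

The lemma follows from (4), (5) and Lemma 1(ii). □

### 3.6 Lower bound when the formula is true

**Lemma 4.** *If $\Phi$ is true, some core policy accepts the main product whenever it fits and has expected revenue at least $Q-O(\gamma u/\sqrt Z)$.*

*Proof.* The policy makes the following timed sales, as long as they fit.

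* It accepts the main product, and follows the reference rule for the recorders.
* At the start of each writing slot the earlier coins are known. For each variable $v$ of the round, it computes $y_v$ as in Lemma 1(i) and accepts the first $u(1-y_v)$ requests for $j(v,1)$ in that slot.
* From the start of slot $d(v)$ onward, it accepts $j(v,1)$ when $\beta_{vt}\ge0$ and $j(v,-1)$ when $\beta_{vt}<0$.

The last rule makes a sale with conditional probability $Zu/\tau$ in each period, so its expected number of sales is $3u+\bar n_v$. By the tail bounds, the following hold outside a rare event: no prescribed sale is blocked, each writing slot has enough requests, leg $v$ retains at least $uy_v$ units, and each lock product has at most $2Zu$ requests. We work on this event, and assume also that $|W_\tau|\le Z/2$ and that Lemma 2(i) holds. The rare event changes the expectations below by $O^*(\tau^{-9})$.

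The timed sales attain the corresponding terms of (4). For the main product and the recorders this is immediate. For the locks, $\beta_{vt}=0$ before slot $d(v)$, so (6) is an equality. Also, $N_v^++N_v^-$ has mean $4u-u\,\mathbb Ey_v$. The expected contribution of the lock products to (3) is therefore

$$\gamma\sum_v\Big(2u+\frac32\bar n_v+q_v\Big)-\gamma u\Lambda_0 .$$

We now choose the closing sales.

*Ladder.* Each of $I_0$ and $O_0$ has $(Z-W_\tau)\sqrt\tau/2=\kappa D+x$ units left, where $0\le x\le D$. Sell

* $D$ units of $(E_h,O_0)$ for each $h<\kappa$, and $x$ units for $h=\kappa$;
* $D$ units of $(I_0,F_h)$ for each $h\le\kappa$, and $x$ units for $h=\kappa+1$;
* $D$ units of $(E_h,F_h)$ for each $h>\kappa+1$, and $D-x$ units for $h=\kappa+1$.

All these sales have zero reduced fare. They leave $D-x$ units on $E_\kappa$ and $x$ units on $E_{\kappa+1}$. They exhaust $I_0$, $O_0$ and the other ladder legs.

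*Outlets.* The legs $P_j$ have total capacity $O^*(u)$. If both $x$ and $D-x$ are at least this total, exhaust each $P_j$ through an outlet that uses $E_\kappa$ or $E_{\kappa+1}$ and has zero reduced fare. Otherwise sell no outlets, which costs $O^*(u)$ in the last sum of (3). Each value of $N_0^\circ$ has probability at most $\tau^{-1/2}$, so the second case has probability $O^*(u/\sqrt\tau)$. Its expected cost is $O^*(u^2/\sqrt\tau)$.

*Balancing and checks.* By Lemma 2(i), the remaining capacity of $A_d^e$ minus that of $C_d^e$ is

$$e\pi UY_d+O(Z^2u). \tag{7}$$

Sell each balancing product until one of its legs is exhausted. By (7), the leg of the pair that has a positive multiplier is left with $O(Z^2u)$ units.

Suppose that $|Y_d|>C'Z^{-7}$ for all $d$, where $C'$ is a sufficiently large absolute constant. Then (7) has sign $e\epsilon_d$ and absolute value at least $Zu$. So every leg $A_d^e$ or $C_d^e$ with a positive multiplier is exhausted, and each $A_d^{\epsilon_d}$ retains at least $Zu\ge u\sum_k\theta_k$ units.

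A check that is not live is joined to some $A_d^{\epsilon_d}$, and we fill it from that leg. We fill the live checks from their variable legs, which is possible because these checks are disjoint and have no shortfall. The check products then contribute $\gamma u\sum_k\theta_k$ to (3).

If some $|Y_d|\le C'Z^{-7}$, sell no check products. The missing check revenue and the leftover capacity together cost $O(\gamma Z^3u)$. By Lemma 2(ii) and a union bound, this case has probability $O(Z^{-7/2})$. Its expected cost is $O(\gamma u/\sqrt Z)$. Comparing (3) with (4) completes the proof. □

### 3.7 Proofs of Proposition 2 and Theorem 1

Let $m_0$ be the number of core legs. Let $J$ be the least power of 2 that is at least $2m_0$ plus the number of closing products, and put $B=\tau/(8J)$. We change the core model as follows.

1. Replace each fare $f_j$ by $1+f_j/\bar f$.
2. Add $B$ to the capacity of each core leg. Give the leg its own partner of capacity $B$ on the other side of the hub, and join the two by a *padding product* with fare 2.
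3. On each inbound core leg, add a one-leg *local product* with fare 1.
4. Let each closing, padding and local product be requested with probability $1/(4J)$ in every period. Nothing is sold after period $\tau$.

The probabilities sum to at most $1/2+\tau^{-1/2}+1/4<1$. We thus have a stationary hub instance with smallest capacity $B$. Let $Q_1$ be its total inbound capacity plus $m_0B$.

**Lemma 5.** *Let $V^{\rm core}$ be the optimal expected revenue of the core model. Let $V'$ be the expected revenue of any core policy that accepts the main product whenever it fits. Then*

$$Q_1+V'/\bar f-O^*(\sigma)\le V^*\le Q_1+V^{\rm core}/\bar f .$$

*Proof.* Appendix. □

*Proof of Proposition 2.* Part (i) follows from the construction when $c$ is large. Put $Q^*=Q_1+(Q-\gamma u/8)/\bar f$. By Lemmas 3, 4 and 5, the difference $V^*-Q^*$ is at least $\gamma u/(16\bar f)$ if $\Phi$ is true, and at most $-\gamma u/(16\bar f)$ if $\Phi$ is false. This gives (ii).

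It remains to compute $Q$. After multiplication by $2\tau^{5/2}$, each $W_t$ and each partial sum of $Y_d$ is an integer combination of the signs $\xi$, with polynomially bounded coefficients. The joint law of any fixed number of such combinations can be computed exactly in polynomial time, by adding one period at a time.

The first expectation in (4) splits into polynomially many terms. Each involves only $W_\tau$, at most one $W_{t-1}$ and at most one $\epsilon_d$, possibly conditional on $\xi_t=-1$. Likewise, $\beta_{vt}$ is a function of one partial sum of $Y_{d(v)}$ and the tie-breaking sign, and this function is computed by the same method. Hence $Q$ is computable in time polynomial in $\tau$. □

*Proof of Theorem 1.* We have $V^*\le2\tau$ and $B\ge\tau/Z^c$. Therefore

$$B^{-1/2}Z^{-3c}\,V^*\le2\sqrt\tau\,Z^{-5c/2}\le\frac{\sqrt\tau}{2Z^c}. \tag{8}$$

Given $\Phi$, let $Z$ be the least power of 2 that is at least $|\Phi|^c$ and a sufficiently large constant depending on $\delta$. Let $\tau$ be the least power of $2^{30}$ that is at least $Z^{c+3c/\delta}$. Then $\tau\le2^Z$, and $\tau$ is polynomial in $|\Phi|$.

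Since $B^\delta\ge Z^{3c}$, Proposition 2(i) gives the stated restrictions on the instance. By (8) and Proposition 2(ii), an estimate with relative error $B^{-1/2-\delta}$ exceeds $Q^*$ exactly when $\Phi$ is true. □

## 4 Policies and value function approximations

A firm may spend a great deal of offline effort on one instance, for example by generating basis functions with integer programming or by training a neural network. The next result covers such methods, provided that their output can be evaluated by a Boolean circuit of polynomial size. Recall that $\mathrm{BPP}\subseteq\mathrm{MA}\subseteq\Sigma_2^p\subseteq\mathrm{PSPACE}$.

**Proposition 3.** *Fix $\delta\in(0,1/2)$. In each statement, the hypothesis is assumed for all stationary hub instances.*

*(i) If a randomized polynomial-time policy earns at least $(1-B^{-1/2-\delta})V^*$ in expectation, then $\mathrm{PSPACE}=\mathrm{BPP}$.*

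*(ii) If each instance has a policy with this guarantee that is given by a circuit of polynomial size, then $\mathrm{PSPACE}=\mathrm{MA}$.*

*(iii) If each instance has a Bellman-feasible $\hat V$, given by a circuit of polynomial size, with $\hat V_1(\boldsymbol r)\le(1+B^{-1/2-\delta})V^*$, then $\mathrm{PSPACE}=\Sigma_2^p$.*

*(iv) There is an absolute constant $C$ with the following property. If a polynomial-time algorithm estimates $V^*$ within relative error $B^{-1/2}(\log_2B)^{-C}$ whenever $B\ge2$, then 3-SAT on $N$ variables can be decided in time $2^{O(\sqrt N)}$. This would contradict the exponential time hypothesis [11].*

*Proof.* For (i)–(iii), use the instance from the proof of Theorem 1. If $\Phi$ is true, then by (8) the policy earns at least $Q^*+\sqrt\tau/(2Z^c)$. If $\Phi$ is false, no policy earns more than $Q^*-\sqrt\tau/Z^c$. Revenues lie in $[0,2\tau]$, so polynomially many simulations separate the two cases with high probability. This proves (i). For (ii), the prover supplies the circuit and the verifier simulates it, refusing sales that do not fit.

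Under the hypothesis of (iii), $\Phi$ is false exactly when some circuit of polynomial size has $\hat V_1(\boldsymbol r)<Q^*$ and satisfies the Bellman-feasibility conditions for all $(t,\boldsymbol x)$. This is a $\Sigma_2^p$ statement, and PSPACE is closed under complement.

For (iv), take a 3-CNF formula with $N$ variables and no repeated clauses, and quantify every variable existentially. Use $Z=N^{O(1)}$ and $\tau=2^{30\lceil\sqrt N\rceil}$. For large $N$, Proposition 2 applies and $\log_2B\ge\sqrt N$. Hence $(\log_2B)^C\ge Z^{3c}$ for a suitable $C$. By (8), the estimate decides satisfiability in time $\tau^{O(1)}$. □

## 5 Conclusions

Proposition 1 and Theorem 1 determine the best worst-case error exponent that polynomial-time methods can achieve on stationary hub instances. Unless P = PSPACE it is $1/2$, and the piecewise-linear approximation attains it. The proof shows that stationary demand still allows a long sequence of ordered decisions, because bid prices carry enough information to measure time.

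The hard instances are far from practical ones. Their capacities are a high power of the number of legs, and their fares are finely tuned. They also combine one very frequent product with many products whose expected demand is close to $\sqrt\tau$. A polynomial-time method with a better exponent has to exclude such instances by assumption. Two questions remain open here: whether the hardness persists with a bounded number of distinct fares, and whether it persists on the line networks of hotel RM.

## Appendix

### Proof of Proposition 1

The deterministic linear program maximizes $\sum_jf_jz_j$ subject to $\sum_{j\ni i}z_j\le r_i$ and $0\le z_j\le\tau p_j$. Let $V^D$ be its value, $z$ an optimal solution and $\mu$ optimal multipliers of the capacity constraints. For $t\le\tau$, the separable function

$$\hat V_t(\boldsymbol x)=\sum_i\mu_ix_i+(\tau-t+1)\sum_jp_j\Big[f_j-\sum_{i\in j}\mu_i\Big]^+$$

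is Bellman-feasible. By duality, $V^*\le V^{PL}\le V^D$.

Mark each request for $j$ independently with probability $z_j/(\tau p_j)$, and accept the marked requests that fit. The number $L_i$ of marked requests on leg $i$ has mean $a_i\le r_i$ and variance at most $a_i$. At most $\sum_i[L_i-r_i]^+$ marked requests are refused.

If $a_i\ge r_i/2$, then $\mathbb E[L_i-r_i]^+\le\sqrt{a_i}/2\le a_i/\sqrt{2r_i}$. Otherwise, the inequality $[x-g]^+\le x^2/(4g)$ with $g=r_i-a_i$ gives $\mathbb E[L_i-r_i]^+\le a_i/(2r_i)\le a_i/\sqrt{2r_i}$. Fares lie in $[1,2]$ and $\sum_ia_i\le2V^D$. Hence $V^*\ge(1-4/\sqrt{2B})V^D$, which implies the claim. □

### Proof of Lemma 1

**The protocol.** Write $\Phi=\mathsf Q_1z_1\cdots\mathsf Q_Nz_N\,\varphi$, where $\varphi$ has $M$ clauses of at most three literals. We may assume that each variable occurs at most three times. To arrange this, replace the occurrences of $z$ by new innermost existential variables $z',z'',\dots$, and add the cycle of implications $z\to z'\to z''\to\dots\to z$.

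Let $T=N+N(N+1)/2$, and let $\mathbb F$ be a field with $q=2^b$ elements, where $6T\le q<12T$. Represent clause $h$ by the polynomial $\varphi_h=1-\prod(1-\text{literal})$, where a literal is $z$ or $1-z$. Put $P_T=\prod_h\varphi_h$.

Following [19], define three operators on a variable $z$:

$$\forall_zP=P|_0\,P|_1,\qquad\exists_zP=1-(1-P|_0)(1-P|_1),\qquad\mathsf L_zP=(1-z)P|_0+zP|_1 .$$

Here $P|_0$ and $P|_1$ denote substitution for $z$. For $i=1,\dots,N$, list the quantifier on $z_i$ followed by $\mathsf L_{z_1},\dots,\mathsf L_{z_i}$. This gives operators $\mathsf O_1,\dots,\mathsf O_T$. Put $P_{\ell-1}=\mathsf O_\ell P_\ell$. Each quantifier acts on a multilinear polynomial, so every $P_\ell$ has degree at most 3 in each variable. The constant $P_0$ is 1 if $\Phi$ is true and 0 otherwise.

Let $\chi_1,\dots,\chi_T$ be independent uniform elements of $\mathbb F$, called challenges. Start from $\boldsymbol z^0=\boldsymbol 0$. Obtain $\boldsymbol z^\ell$ from $\boldsymbol z^{\ell-1}$ by setting the variable of $\mathsf O_\ell$ to $\chi_\ell$.

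There are $H=T+M$ steps. Each step $\ell$ has a set of *moves*, one of which is the *correct* move $g_\ell^*$. Each move $g$ has a source $\mathrm{src}_\ell(g)$ and a destination $\mathrm{dst}_\ell(g)$ in $\mathbb F$.

* For $\ell\le T$, a move is a univariate polynomial $g$ of degree at most 3. Its source is the formula of $\mathsf O_\ell$ applied to $g(0)$ and $g(1)$, with $z$ read from $\boldsymbol z^{\ell-1}$. Its destination is $g(\chi_\ell)$. The correct move is $P_\ell$ with the variable of $\mathsf O_\ell$ left free and the others set as in $\boldsymbol z^{\ell-1}$.
* For $\ell=T+h$, a move is an element $g\in\mathbb F$. Its source is $\varphi_h(\boldsymbol z^T)\,g$ and its destination is $g$. The correct move is $\prod_{h'>h}\varphi_{h'}(\boldsymbol z^T)$.

Write $a_\ell=\mathrm{dst}_\ell(g_\ell^*)$. By construction,

$$\mathrm{src}_1(g_1^*)=P_0,\qquad\mathrm{src}_{\ell+1}(g_{\ell+1}^*)=a_\ell\ \ (\ell<H),\qquad a_H=1. \tag{9}$$

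**The game.** There are $R=Tb+1$ rounds. Successive blocks of $b$ coins encode the challenges, and the last coin $\omega_R$ selects the kind of check. For each step $\ell$ and move $g$ there are two variables $y_{\ell g}$ and $\bar y_{\ell g}$. They belong to round $(\ell-1)b+1$ if $\ell\le T$, and to round $R$ otherwise. Let $\Lambda_0$ be half the number of these pairs.

The *pair checks* are $y_{\ell g}+\bar y_{\ell g}\ge1$, with guard $\omega_R=1$. The *chain checks* are

$$\sum_{g:\,\mathrm{src}_1(g)=1}y_{1g}\ge1$$

and, for $1\le\ell\le H$ and $a\in\mathbb F$,

$$\sum_{g:\,\mathrm{src}_{\ell+1}(g)=a}y_{\ell+1,g}+\sum_{g:\,\mathrm{dst}_\ell(g)=a}\bar y_{\ell g}\ \ge\ \big|\{g:\mathrm{dst}_\ell(g)=a\}\big|. \tag{10}$$

For $\ell=H$, the first sum is empty and we omit $a=1$.

Each chain inequality depends on at most four challenges. We include one check for each choice of their values, guarded by those values and by $\omega_R=-1$. The game has polynomial size and polynomially bounded thresholds. Given the challenges, each move has one source and one destination, so the live checks are disjoint.

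**Part (i).** Put $y_{\ell g}=\mathbb 1_{[g=g_\ell^*]}$ and $\bar y_{\ell g}=1-y_{\ell g}$. These values depend only on earlier coins. By (9), every live check is satisfied when $P_0=1$.

**Part (ii).** Let $P_0=0$ and consider any play. The last coin is independent of all the variables and the other coins. Averaging over it, the linear cost and the pair check of a pair $(y,\bar y)$ contribute

$$\tfrac12(y+\bar y)+\tfrac12[1-y-\bar y]^+=\tfrac12+\tfrac12[y+\bar y-1]^+ .$$

The chain checks that match the challenges contribute half of their total shortfall.

Replace each pair by $(x,1-x)$, where $x=\min\{y,1\}$. The decreases in the two coordinates add up to $[y+\bar y-1]^+$. By disjointness, the chain shortfall grows by at most that amount. Hence

$$\mathbb E\Lambda\ge\Lambda_0+\frac12\sum_{\ell=0}^H\mathbb E\lambda_\ell, \tag{11}$$

where $\lambda_0$ is the shortfall of the first chain check after the replacement, and $\lambda_\ell$ is the total shortfall in (10) at step $\ell$. After the replacement, (10) says that the $x$-mass with source $a$ at step $\ell+1$ is at least the $x$-mass with destination $a$ at step $\ell$.

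Let $X_\ell=\sum_{g\ne g_\ell^*}x_{\ell g}$ be the mass on incorrect moves, and put $X_{H+1}=0$. A first move with source 1 is incorrect, so $X_1\ge1-\lambda_0$. Summing (10) over $a\ne a_\ell$ and using (9) gives

$$X_{\ell+1}\ge\sum_{g:\,\mathrm{dst}_\ell(g)\ne a_\ell}x_{\ell g}-\lambda_\ell .$$

For $\ell>T$, the sum equals $X_\ell$. For $\ell\le T$, the challenge $\chi_\ell$ is independent of $g_\ell^*$ and the values $x_{\ell g}$ taken together. Two distinct polynomials of degree at most 3 agree at no more than three points, so the sum has expectation at least $(1-3/q)\,\mathbb EX_\ell$. By induction,

$$0=\mathbb EX_{H+1}\ge(1-3/q)^T-\sum_{\ell=0}^H\mathbb E\lambda_\ell .$$

Since $(1-3/q)^T\ge1/2$, (11) gives $\mathbb E\Lambda\ge\Lambda_0+1/4$. □

### Proof of Lemma 5

In this proof $r_i$ and $f_j$ denote the core capacities and fares. The revenue of the hub instance is

$$(\text{number of sales})+(\text{number of padding sales})+\frac1{\bar f}\sum_{\text{core }j}f_jN_j. \tag{12}$$

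Every product uses exactly one inbound leg, so the first term is the inbound capacity used.

*Upper bound.* Take any policy for the hub instance, and suppose it sells $B-b_i$ units of the padding product of core leg $i$. It then sells at most $r_i+b_i$ units of core products on that leg.

A randomized core policy can simulate this policy, by generating the additional requests itself in periods without a timed request. It copies the timed sales as they occur. At the end it copies the closing sales one unit at a time. It drops any sale that does not fit.

A dropped sale meets a leg $i$ on which $r_i$ units have already been sold, and this happens at most $b_i$ times for leg $i$. So the core policy earns at least $\sum_jf_jN_j-\bar f\sum_ib_i$. Substituting in (12) and taking expectations gives $V^*\le Q_1+V^{\rm core}/\bar f$.

*Lower bound.* Follow the given core policy on the timed products, and accept the first $B$ requests for each padding product. Put $\tau_0=\tau^{3/5}$. Let $\rho_i'$ be the core capacity of leg $i$ left after period $\tau-\tau_0$, and $\rho_i$ the core capacity left after period $\tau$, before any closing sales. After period $\tau-\tau_0$, compute

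$$\rho_i^\circ=\big[\rho_i'-\tfrac12\tau_0\mathbb 1_{[i\in\{I_0,O_0\}]}-\sigma\big]^+ .$$

Choose optimal closing sales for the capacities $\boldsymbol\rho^\circ$. Assign what they leave of $\boldsymbol\rho^\circ$ on the inbound legs to the local products. In the last $\tau_0$ periods, accept closing and local requests up to these quotas. Throughout, refuse any sale that does not fit.

Outside a rare event, the following hold.

1. In the last $\tau_0$ periods, the number of main requests is within $\sigma$ of $\tau_0/2$, and there are at most $\sigma$ other timed requests. Hence $\rho_i^\circ\le\rho_i\le\rho_i^\circ+2\sigma$ for all $i$.
2. Every quota is at most $Z\sqrt\tau$. In the last $\tau_0$ periods, every closing and local product has at least $\tau_0/(8J)\ge Z\sqrt\tau$ requests.
3. Every padding product, whose expected demand is $2B$, has at least $B$ requests.

On this event no sale is blocked, and every quota is met. All $m_0B$ padding sales are made, and at most $2m_0\sigma$ inbound units remain unsold. Any closing sales that are feasible for $\boldsymbol\rho$ become feasible for $\boldsymbol\rho^\circ$ after at most $2m_0\sigma$ units are removed. So the last term of (12) is at least the revenue of the core policy divided by $\bar f$, minus $2m_0\sigma$. The rare event costs $O^*(\tau^{-9})$ in expectation. Therefore $V^*\ge Q_1+V'/\bar f-O^*(\sigma)$. □
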